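\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{braket}
\usepackage[colorlinks=true]{hyperref}
\usepackage[capitalize,nameinlink,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathrm{poly}}

\title{A Short Proof of the Quantum Reduction\\ from Matrix Multiplication to the Trace of a Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Doney and Musco showed that a time $T(n)$ algorithm for $\tr(\bv M^3)$ on symmetric $n \times n$ matrices gives a time $O(T(n)) + \tilde O(n^2)$ quantum algorithm for matrix multiplication. Here all entries are polynomially bounded integers, and the given algorithm is assumed to run in superposition with constant factor overhead. Their proof passes through finite fields, a generalized Bernstein--Vazirani theorem, and a cited circuit for the quantum Fourier transform.

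We give a self-contained proof that stays over the integers and treats one qubit at a time. Take the binary digits of the edge weights between two parts of a tripartite graph to be qubits. One phase query to $\tr(\bv M^3)$ rotates each of these qubits separately, and each then reveals one bit of the matrix product, by the measurement rule of Griffiths and Niu. The proof needs no regularity assumption on $T$, and one further inequality extends it to trace algorithms with bounded error.
\end{abstract}

\section{Introduction}\label{sec:intro}

One matrix multiplication suffices to compute $\tr(\bv M^3)$, and hence to count the triangles in a graph. The converse is less clear. A trace is a single number, while a matrix product has $n^2$ entries. How can a constant number of traces reveal all of them?

\smallskip

\noindent\textbf{Classical Reductions.}
For algebraic circuits, the answer is differentiation. The entries of $\bv A\bv B$ are the partial derivatives of $\tr(\bv A\bv B\bv C)$ with respect to $\bv C$, and Baur and Strassen \cite{BS83} compute all partial derivatives with constant factor overhead. For general algorithms, Vassilevska Williams and Williams \cite{WW10} turn triangle detection in time $O(n^{3-\delta})$ into Boolean matrix multiplication in time $\tilde O(n^{3-\delta/3})$. This loss is unavoidable for classical black-box reductions that must work for every relation on a triangle's edge weights \cite{SWX26}.

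\smallskip

\noindent\textbf{The Quantum Reduction.}
Doney and Musco \cite{DM25} obtained a tight reduction by replacing differentiation with the algorithm of Bernstein and Vazirani \cite{BV93}. Theirs is the only earlier proof that we know of. It is a chain of four reductions:
\[
\bv A\bv B \text{ over } \Z \;\to\; \bv A\bv B \text{ over } \F_q \;\to\; \tr(\bv A\bv B\bv C) \text{ over } \F_q \;\to\; \tr(\bv M^3) \text{ over } \F_q \;\to\; \tr(\bv M^3) \text{ over } \Z .
\]
The first shifts the inputs to remove negative entries and later corrects the product. The second uses a Bernstein--Vazirani theorem over $\F_q$, which in turn relies on a circuit for the quantum Fourier transform \cite{CW00}. The choice of field also takes care.\footnote{Proposition 2 of \cite{DM25} takes $q = 2^k$ and treats $\F_q$ as the integers modulo $q$, while Proposition 1 divides by $6$ in $\F_q$. Both points can be repaired, either by taking a prime $q>3$, or by working in the ring $\Z/2^k\Z$ and dividing by $6$ before reducing. The repaired proof still relies on a Fourier transform circuit.}

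\subsection{A Direct Reduction Over the Integers}

We reprove the main theorem of \cite{DM25}.

\begin{theorem}[{\cite[Theorem 1]{DM25}}]\label{thm:main}
Suppose that $\tr(\bv M^3)$ can be computed in time $O(T(n))$, classically or quantumly, for all symmetric $\bv M \in \Z^{n\times n}$ with $\poly(n)$-bounded entries. Then, in the model of \Cref{sec:model}, a quantum algorithm multiplies any $\bv A,\bv B\in\Z^{n\times n}$ with $\poly(n)$-bounded entries in time $O(T(n))+\tilde O(n^2)$. It is exact if the trace algorithm is exact, and it errs with probability at most $1/3$ if the trace algorithm does.
\end{theorem}

The analysis in \cite{DM25} assumes an exact phase oracle, and the body of this note treats that case. \Cref{app:error} covers bounded error. We call the trace algorithm only in dimension $n$, so we do not need $T(3n)=O(T(n))$. Doney and Musco also draw consequences for the determinant and other spectral functions. These use \Cref{thm:main} as a black box, together with classical reductions from \cite{MNS18}, and we do not revisit them.

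\subsection{Proof Summary}

Use $\bv A$ and $\bv B$ as the edge weights on two sides of a tripartite graph. On the third side, a unit of weight on the edge $uv$ adds $s=(\bv A\bv B)_{uv}$ to the total weight of all triangles. Now let each binary digit of each third-side weight be a qubit, and apply a phase proportional to the total triangle weight. The digits of the edge $uv$ rotate by the angles $\pi s,\ \pi s/2,\ \pi s/4,\dots$. The first qubit shows the parity of $s$. Once that is known, the second shows the next bit of $s$, and so on.

This removes the passage to $\F_q$ and back, and negative entries need no separate treatment. A short induction on single qubits (\Cref{lem:read}) and the expansion of a tensor product replace both the generalized Bernstein--Vazirani theorem and the Fourier transform circuit beneath it. The proof invokes no outside theorem.

The ingredients are known, and our contribution is the shorter route. The tripartite matrix and the plan of querying it in superposition are from \cite{DM25}. Meyer \cite{Mey00} pointed out that the Bernstein--Vazirani algorithm keeps its qubits unentangled. Recovering a number from successively doubled phases goes back to Kitaev \cite{Kit95}, and the rule in \Cref{lem:read} is the one by which Griffiths and Niu \cite{GN96} measure in the Fourier basis. Thus our algorithm is a semiclassical form of Bernstein--Vazirani modulo a power of two, although the proof does not use that fact.

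\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Matrices are bold, and $i$ is always the imaginary unit. For any integer $s$, including a negative one, $s \bmod 2^t$ lies in $\{0,\dots,2^t-1\}$. The notation $\tilde O$ hides factors polylogarithmic in $n$. For an angle $\theta$, put
\[
\ket{+_\theta} = \frac{\ket 0 + e^{i\theta}\ket 1}{\sqrt 2},
\qquad
R(\theta)=\begin{pmatrix}1&0\\0&e^{i\theta}\end{pmatrix}.
\]
The phase gate $R(\alpha)$ sends $\ket{+_\theta}$ to $\ket{+_{\theta+\alpha}}$. For $b\in\{0,1\}$, the Hadamard gate exchanges $\ket b$ and $\ket{+_{\pi b}}$.

\subsection{Computational Model}\label{sec:model}

We follow \cite{DM25}. Entries are \emph{$\poly(n)$-bounded} if their magnitude is at most $n^c$, where $c>0$ is an arbitrary fixed constant on which the hidden constants may depend. Standard gates have unit cost. These include $R(\theta)$, which we need only for multiples $\theta$ of $\pi/2^k$ with $k=O(\log n)$. If the given algorithm uses random access, then so may the quantum computer, at unit cost.

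An algorithm for an integer-valued function $f$ is assumed to run in superposition with constant factor overhead. That is, at this cost we can apply a unitary $U$, or its inverse, where $U$ preserves the input $\ket x$ and carries out the algorithm in a workspace initialized to $\ket 0$. If the algorithm is exact, this gives the \emph{phase oracle}
\begin{equation}\label{eq:oracle}
\ket x \;\longmapsto\; e^{i\pi f(x)/2^k}\ket x
\end{equation}
by the usual uncomputation \cite{Ben73}: apply $U$, then apply $R(\pi 2^{j}/2^k)$ to bit $j$ of the output (in two's complement) for $j=0,\dots,k$, then apply $U^{-1}$. In the exact case we use only \eqref{eq:oracle}, which is the operation that \cite{DM25} assumes.

\subsection{Reading One Bit From Each Qubit}

\begin{lemma}[After Griffiths and Niu]\label{lem:read}
Let $s$ be an unknown integer with $|s|<2^k$. Given one qubit in the state $\ket{+_{\pi s/2^t}}$ for each $t=0,\dots,k$, we can find $s$ with certainty, using one phase gate, one Hadamard gate, and one measurement per qubit.
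\end{lemma}

\begin{proof}
Take $t=0,\dots,k$ in order. Suppose that we know $r=s\bmod 2^t$, which is $0$ when $t=0$. The gate $R(-\pi r/2^t)$ turns qubit $t$ into $\ket{+_{\pi(s-r)/2^t}}=\ket{+_{\pi b}}$, where $b$ is the parity of the integer $(s-r)/2^t$. A Hadamard gate and a measurement reveal $b$, and hence $s\bmod 2^{t+1}=r+2^tb$. At the end we know $s\bmod 2^{k+1}$, which determines $s$ because $|s|<2^k$.
\end{proof}

\section{Main Result}\label{sec:main}

We first record the one linear algebraic identity that we need, and then prove \Cref{thm:main}.

\subsection{A Classical Triangle Count}

\begin{proposition}\label{prop:triangles}
For all $\bv A,\bv B,\bv X\in\Z^{m\times m}$, the symmetric matrix
\[
\bv M=\begin{pmatrix}\bv 0&\bv A&\bv X\\ \bv A^T&\bv 0&\bv B\\ \bv X^T&\bv B^T&\bv 0\end{pmatrix}
\qquad\text{satisfies}\qquad
\tr(\bv M^3)=6\sum_{u,v}(\bv A\bv B)_{uv}\,\bv X_{uv}.
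\]
\end{proposition}

\begin{proof}
View $\bv M$ as a weighted tripartite graph. Then $\tr(\bv M^3)$ is the sum, over closed walks of length three, of the product of the edge weights. Each such walk goes around a triangle with vertices $u,z,v$ in the first, second and third parts, and contributes $\bv A_{uz}\bv B_{zv}\bv X_{uv}$. Each triangle gives six walks. Now sum over $z$.
\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of \Cref{thm:main} for an exact trace algorithm]
We may assume $n\ge 9$, so that $m=\lceil n/4\rceil$ satisfies $3m\le n$. Padding the inputs with zeros and cutting them into $m\times m$ blocks leaves $64$ block products and $O(n^2)$ additions. So it suffices to multiply $\bv A,\bv B\in\Z^{m\times m}$ with entries of magnitude at most $n^c$. Let $k$ be the least integer with $2^k>n^{2c+1}$. Then $k=O(\log n)$, and every $s_{uv}=(\bv A\bv B)_{uv}$ has $|s_{uv}|<2^k$.

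Let $x=(x_{uvt})$ be a string of $N=m^2(k+1)$ bits, where $1\le u,v\le m$ and $0\le t\le k$. With $\bv M$ as in \Cref{prop:triangles}, define
\[
\bv X_{uv}=\sum_{t=0}^k 2^{k-t}x_{uvt},
\qquad
f(x)=\frac{\tr(\bv M^3)}{6}=2^k\sum_{u,v,t}\frac{s_{uv}}{2^t}\,x_{uvt}.
\]
The entries of $\bv M$ have magnitude below $2^{k+1}\le 4n^{2c+1}$, and padding $\bv M$ with zeros to size $n\times n$ does not change $\tr(\bv M^3)$. So the trace algorithm computes $f$ in time $O(T(n))+\tilde O(n^2)$.

Start with $N$ qubits in the state $\ket 0$, apply a Hadamard gate to each, and apply the phase oracle \eqref{eq:oracle}. The resulting state is
\begin{equation}\label{eq:product}
2^{-N/2}\sum_{x}e^{i\pi f(x)/2^k}\ket x
\;=\;2^{-N/2}\sum_x\Big(\prod_{u,v,t}e^{i\pi s_{uv}x_{uvt}/2^t}\Big)\ket x
\;=\;\bigotimes_{u,v,t}\ket{+_{\pi s_{uv}/2^t}}.
\end{equation}
For each pair $(u,v)$, \Cref{lem:read} recovers $s_{uv}$ from the $k+1$ qubits indexed by that pair. The oracle call takes time $O(T(n))+\tilde O(n^2)$, and everything else takes time $\tilde O(n^2)$.
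\end{proof}

\section{Conclusion and Open Questions}

The reduction rests on two facts: the total triangle weight is linear in the digits of $\bv X$, and a linear phase acts on each qubit separately. We leave two questions.

\begin{itemize}
\item Is there a tight quantum reduction from Boolean matrix multiplication to triangle \emph{detection}? Detection is not linear in $\bv X$, so the factorization \eqref{eq:product} is lost.
\item Does \Cref{thm:main} have a purely classical analogue? Each trace has only $O(\log n)$ bits, so a constant number of classical calls returns far less information than the product contains. Doney and Musco raise a closely related question.
\end{itemize}

\appendix
\crefalias{section}{appendix}

\section{Trace Algorithms With Bounded Error}\label{app:error}

The same procedure works when the trace algorithm may err. The calculation below adapts the one used for noisy inner product oracles in \cite{CDNT98,AC02}.

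\begin{proof}[Proof of \Cref{thm:main} for a trace algorithm with error at most $1/3$]
By taking the majority answer of a constant number of runs, we may assume that, for every $x$, the output $Y_x$ of our algorithm for $f$ equals $f(x)$ with probability at least $1-\epsilon$, where $\epsilon=1/1000$. In place of \eqref{eq:oracle} we now apply $U^{-1}DU$, where $D$ denotes the phase gates on the output bits from \Cref{sec:model}. This operator preserves $x$, and
\[
\bra{x,0}U^{-1}DU\ket{x,0}=\mathbb E\big[e^{i\pi Y_x/2^k}\big].
\]
Let $\ket\Psi$ be the state \eqref{eq:product} with the workspace in $\ket 0$, and let $\ket{\Psi'}$ be the state actually produced. Then
\[
\operatorname{Re}\braket{\Psi|\Psi'}
=2^{-N}\sum_x\mathbb E\Big[\cos\frac{\pi\,(Y_x-f(x))}{2^k}\Big]\ge 1-2\epsilon .
\]
Along the correct sequence of outcomes, each step of \Cref{lem:read} amounts to projecting its qubit onto the corresponding factor of \eqref{eq:product}. The probability that all outcomes are correct is therefore the squared norm of the projection of $\ket{\Psi'}$ onto a subspace containing $\ket\Psi$. This is at least $|\braket{\Psi|\Psi'}|^2\ge 1-4\epsilon$. By a union bound over the $64$ block products, the algorithm errs with probability at most $256\epsilon<1/3$.
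\end{proof}

\end{document}
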